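\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aefc}{\ensuremath{\mathrm{AEF}^{\pm}\text{-}c}}
\newcommand{\wefc}{\ensuremath{\mathrm{WEF}^{\pm}\text{-}c}}

\title{Tight Bounds on Average Envy-freeness\\ for Items with Copies and Entitlements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Tao and Xia introduced \emph{average envy-freeness} for agents whose entitlements come from the items they receive. They left open two extensions: items with several copies that must go to distinct agents, as in paper review, and items that carry different entitlements.

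We determine, up to a constant factor, how far average envy-freeness must be relaxed in the model with both features. Consider $n$ agents with additive valuations, and let $k$ be the largest number of copies of an item. The agents have quotas that sum to the total entitlement, none exceeding a $1/k$ fraction of it. We prove that some complete allocation meets every quota up to one item and has no average envy after adding or removing $O(\min\{k,\sqrt{k\log(2n/k)}\})$ items in each of the two bundles compared. In particular, $4k-1$ items suffice for any number of agents. With unit entitlements, integer quotas are met exactly. The asymptotic bound is tight for all $n>k$, even for binary valuations and unit entitlements. The same tight bound holds for weighted envy-freeness with the quotas as weights. The upper bound is an existence result, obtained by rounding an equilibrium of a market with fewer than $2k$ currencies.
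\end{abstract}

\section{Introduction}
Many fair division problems distribute work among agents who take on different amounts of it. Such agents cannot sensibly compare total values, so \citet{HTX23} proposed to compare the value per item. They called the resulting notion \emph{average envy-freeness} (AEF). Its relaxation by one item, AEF-1, can always be achieved by giving almost everything to a single agent. The problem of real interest therefore has \emph{quotas} on the bundle sizes, and there they showed that existence is NP-hard to decide. Their model gives every item one copy and the same entitlement, and they name the removal of these two restrictions as future work. Paper review calls for both extensions.

\begin{ex}
A journal needs three reports on each of this year's submissions, from three different board members. Some members have agreed to ten times as much work as others. A long submission earns more credit than a short one, and the members have different interests. Can the editor give everyone the agreed workload so that no one finds a colleague's assignment much more attractive per unit of work?
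\end{ex}

The standard tools do not answer this. The analysis of picking sequences fails because an agent cannot take a second copy of a favorite item, while others can. Envy cycles cannot be eliminated because bundles of different sizes cannot be exchanged. One can round the proportional fractional allocation while protecting all $n$ valuations in every bundle, but this is a discrepancy problem, and it can cost order $\sqrt n$ items. This leads to our question: \textbf{how close to average envy-free can an allocation with copies, entitlements and quotas always be, and must the error grow with the number of agents?}

\subsection{Average Envy-freeness up to $c$ Changes}
Let $s(g)>0$ be the entitlement carried by item $g$. The average value of a nonempty bundle $B$ to agent $i$ is $u_i(B)=v_i(B)/s(B)$.

\begin{dfn}[\aefc]\label{dfn:aef}
An allocation $A$ is average envy-free up to $c$ changes if for all agents $i\ne h$ there are nonempty bundles $B_i,B_h$ with $|A_i\triangle B_i|\le c$, $|A_h\triangle B_h|\le c$ and $u_i(B_i)\ge u_i(B_h)$.
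\end{dfn}

A change adds or removes one item. As in EF-1, the changes are hypothetical and serve only for the comparison. AEF-1 permits removals only. We permit additions because, with two copies of each item, no fixed number of removals is enough (Proposition~\ref{prop:removal}).

\subsection{Our contribution}
Let $k$ be the largest number of copies of an item. We assume additive valuations and \emph{admissible} quotas: they sum to the total entitlement, and none exceeds a $1/k$ fraction of it. When every item has $k$ copies, the second condition only says that no agent is asked to take more than all the items. Without it, no bound in terms of $n$ and $k$ exists (Proposition~\ref{prop:admissible}). Put
\[
\beta(n,k)=\min\Bigl\{k,\ \sqrt{k\ln(2n/k)}\Bigr\}.
\]

We prove that there is always an \aefc{} allocation with $c=O(\beta(n,k))$ and $c\le 4k-1$ that meets each quota up to one item (Theorem~\ref{thm:upper}). With unit entitlements, integer quotas are met exactly. So for a fixed number of copies the error is a constant, regardless of the number of agents, the number of items and the ratios between quotas. To our knowledge, no bound independent of $n$ was known for unequal quotas, even for $k=2$.

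We also prove that $c=\Omega(\beta(n,k))$ is necessary for all $n>k$ (Theorem~\ref{thm:lower}). With enough agents, $\Omega(k)$ changes are necessary even when each agent takes an arbitrarily small fraction of the items (Proposition~\ref{prop:light}). Table~\ref{tbl:result} lists the resulting bounds.

Both theorems also hold for weighted envy-freeness, with the quotas as weights, and there the lower bound needs no restriction on bundle sizes. For goods with equal weights and unrestricted sizes, EF-1 is achievable for every $k$ \citep{BB18}. The growth with $k$ is thus caused by the combination of copies and unequal weights.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Relaxation} & \textbf{Copies} & \textbf{Worst-case number of items}\\ \midrule
Additions and removals & $k=1$ & at most $3$\\
 & $k\le\ln(2n/k)$ & $\Theta(k)$, at most $4k-1$\\
 & $\ln(2n/k)<k<n$ & $\Theta(\sqrt{k\ln(2n/k)})$\\ \midrule
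Removals only & $k=2$ & unbounded as $n$ grows\\ \bottomrule
\end{tabular}
\caption{Average envy-freeness for $n$ additive agents with admissible quotas.}\label{tbl:result}
\end{table}

The main new ingredient is a fractional AEF allocation in which each bundle can be protected against the envy of all agents by only $2k$ linear equations (Theorem~\ref{thm:frac}). We obtain it from a fixed point, and we do not claim a polynomial-time algorithm.

\section{Related Works}
For single copies of goods, \citet{CISZ21} achieve weighted envy-freeness up to one item by a picking sequence. \citet{Teh26} and \citet{LLTZ26} study weighted envy for mixtures of goods and chores. Relaxations that add one good to the envious bundle and remove one from the envied bundle appear in \citet{BK19} and, with weights, in \citet{HSV22}. For equal entitlements, \citet{BELS24} seek allocations that are fair both in subjective values and in a common market value. Our case $k=1$ can be read as a version of their problem with unequal shares, with $s$ as the market value.

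Copies have mostly been studied for equally entitled agents. They are a special case of the cardinality constraints of \citet{BB18}, and they are the subject of \citet{GHLT21}. \citet{PZ22} study EF-1 reviewer assignments with a common bundle size. Copies together with a common size limit form a laminar matroid, for which \citet{CS26} establish EF-1 with three agents.

Our market builds on the pseudo-market of \citet{HZ79} and the price player of \citet{AD54}. \citet{EMZ21} handle additional constraints by pricing them, which can make prices personal. We instead let all agents face the same budget constraints in several currencies. Our rounding uses the dimension counting of \citet{BF81} and \citet{LST90}; see \citet{CMV25} for another use of iterative rounding in fair allocation. Lemma~\ref{lem:error} adapts the multiplicative-weights proof of \citet{LRR17} of the theorem of \citet{Spe85}, run separately for each agent. Treating the most valuable items separately, in order to turn a discrepancy bound into a number of items, is an idea of \citet{MS22}.

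\section{Preliminaries}
\paragraph{Problem Instance} There is a set $N$ of $n$ agents and a set $M$ of $m$ items. Item $g$ has $k_g\ge1$ copies and entitlement $s(g)>0$, and $k=\max_g k_g$. Entitlements are \emph{unit} if $s(g)=1$ for all $g$. Agent $i$ has a value $v_i(g)\in\R$ for each item, of either sign. Valuations are \emph{binary} if all values lie in $\{0,1\}$. Both $s$ and $v_i$ extend additively to bundles, and we also treat them as vectors in $\R^M$. For $S\subseteq M$, we write $\one_S$ for its indicator vector and $\R^S$ for the space of vectors that vanish outside $S$. All norms are Euclidean, and $c$ denotes a nonnegative integer.

\paragraph{Allocation} An allocation $A=(A_i)_{i\in N}$ consists of bundles $A_i\subseteq M$ such that each item $g$ lies in exactly $k_g$ of them. A \emph{fractional allocation} is a matrix $x\in[0,1]^{N\times M}$, with rows $x_i$, such that $\sum_i x_{ig}=k_g$ for every $g$.

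\paragraph{Quota} Agent $i$ has a quota $q_i>0$, and $Q=\sum_iq_i$. The instance is \emph{admissible} if
\[
Q=\sum_g k_g\,s(g)\qquad\text{and}\qquad q_i\le Q/k\quad\text{for all }i.
\]
This implies $k\le n$. An allocation \emph{satisfies the quotas} if $s(A_i)=q_i$ for all $i$. It satisfies them \emph{up to one item} if for each $i$, either $s(A_i)=q_i$, or $q_i$ lies strictly between $s(A_i)$ and $s(A_i\triangle\{g\})$ for some item $g$. The two conditions coincide for unit entitlements and integer quotas. A fractional allocation satisfies the quotas if $s\cdot x_i=q_i$ for all $i$. In that case it is AEF if $v_i\cdot x_i/q_i\ge v_i\cdot x_h/q_h$ for all $i,h$.

Dividing by the quota in place of the entitlement received gives the weighted counterpart of Definition~\ref{dfn:aef}.

\begin{dfn}[\wefc]
An allocation $A$ is weighted envy-free up to $c$ changes if for all agents $i\ne h$ there are bundles $B_i,B_h$ with $|A_i\triangle B_i|\le c$, $|A_h\triangle B_h|\le c$ and $v_i(B_i)/q_i\ge v_i(B_h)/q_h$.
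\end{dfn}

For goods, this amounts to adding at most $c$ items to $A_i$ and removing at most $c$ items from $A_h$.

\section{Average Envy-freeness for fractional allocations}
The proportional fractional allocation $x_{ig}=k_gq_i/Q$ is AEF. However, every agent is indifferent among all of its bundles, so $n$ constraints are tight at each bundle. This section constructs a fractional AEF allocation whose bundles have far more room to move.

\begin{thm}\label{thm:frac}
Every admissible instance has a fractional allocation $x^*$ and numbers $(\rho_i)_{i\in N}$ with the following property. For each agent $h$, let $S_h$ be the support of $x^*_h$. There is a subspace $W_h$ of $\R^{S_h}$, orthogonal to $s$ and of codimension at most $2k$ in $\R^{S_h}$, such that every nonnegative $z\in x_h^*+W_h$ satisfies
\begin{equation}\label{eq:stable}
s\cdot z=q_h,\qquad v_h\cdot z=\rho_hq_h,\qquad v_i\cdot z\le\rho_iq_h\quad\text{for all }i\in N.
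\end{equation}
In particular, $x^*$ satisfies the quotas and is AEF.
\end{thm}

Envy is absent if all agents choose from one menu, scaled by their quotas. The obstacle is the cap of one copy per agent, which restricts large agents more than small ones. We therefore leave the cap out of the menu and let scarcity enforce it. We split the agents into groups, each entitled to at most one copy of each item. Every group has its own currency, whose prices clear the market of that group, and every agent must respect the budgets in all currencies.

\begin{proof}
\emph{Step 1: groups.} Start from singleton groups, and merge two groups whenever their combined quota is at most $Q/k$. We end with groups $G_1,\dots,G_r$ whose total quotas $Q_1,\dots,Q_r$ are each at most $Q/k$, while any two of them sum to more than $Q/k$. There cannot be $k$ disjoint pairs of groups, so $r\le2k-1$.

\emph{Step 2: the market.} Let $\Delta=\{y\in\R^M_{\ge0}:s\cdot y=1\}$, and define $\pi\in\Delta$ by $\pi_g=k_g/Q$. Let $P$ be the closed unit ball of $\R^M$, and fix $\varepsilon>0$. For prices $p=(p_1,\dots,p_r)\in P^r$, the menu is
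\[
K(p)=\{y\in\Delta:\ p_\ell\cdot(y-\pi)\le\varepsilon\text{ for }\ell=1,\dots,r\}.
\]
It is nonempty, compact and convex, and $K$ has a closed graph. If $y\in K(p)$ and $0<\theta<1$, then $\theta y+(1-\theta)\pi$ satisfies the $r$ inequalities strictly, so it belongs to $K(p')$ for all $p'$ near $p$. Hence $K$ is continuous.

For $y=(y_i)_{i\in N}\in\Delta^N$, define the excess demand of group $\ell$ as
\[
e_\ell(y)=\sum_{i\in G_\ell}\frac{q_i}{Q_\ell}(y_i-\pi).
\]
Map $(p,y)$ to the set of all $(p',y')$ in which each $p'_\ell$ maximizes $p'_\ell\cdot e_\ell(y)$ over $P$ and each $y_i'$ maximizes $v_i\cdot y_i'$ over $K(p)$. The values of this correspondence are nonempty and convex, and its graph is closed by the maximum theorem. Kakutani's theorem gives a fixed point $(p^\varepsilon,y^\varepsilon)$. Since every $y_i^\varepsilon$ lies in $K(p^\varepsilon)$,
\[
\|e_\ell(y^\varepsilon)\|=p^\varepsilon_\ell\cdot e_\ell(y^\varepsilon)\le\varepsilon .
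\]

Take a sequence $\varepsilon\to0$ along which $y^\varepsilon$ converges to some $y$. Put $x_i^*=q_iy_i$ and $\rho_i=v_i\cdot y_i$. Then $e_\ell(y)=0$, which means
\[
\sum_{i\in G_\ell}x^*_{ig}=\frac{Q_\ell\,k_g}{Q}\le1\qquad\text{for all }\ell\text{ and }g.
\]
So all entries of $x^*$ lie in $[0,1]$, and summing over $\ell$ gives $\sum_ix^*_{ig}=k_g$. Also $s\cdot x_i^*=q_i$.

\emph{Step 3: the subspaces.} Let $W_h^\varepsilon$ consist of the vectors in $\R^{S_h}$ orthogonal to $s,p_1^\varepsilon,\dots,p_r^\varepsilon$. Its codimension in $\R^{S_h}$ is at most $r+1\le2k$. Pass to a subsequence along which, for each $h$, these spaces have the same dimension and have convergent orthonormal bases. Let $W_h$ be the span of the limit basis. It has that same dimension and is orthogonal to $s$.

Take $\delta\in W_h$ with $y_h+\delta\ge0$, and choose $\delta^\varepsilon\in W_h^\varepsilon$ converging to $\delta$. Fix $0<\theta<1$. The vector $y_h+\theta\delta\ge(1-\theta)y_h$ is positive on $S_h$, and $\delta^\varepsilon$ vanishes outside $S_h$. Thus $y_h^\varepsilon+\theta\delta^\varepsilon\ge0$ for small $\varepsilon$. This vector has the same entitlement as $y^\varepsilon_h$ and the same cost in every currency, so it lies in $K(p^\varepsilon)$. Consequently
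\[
v_i\cdot(y_h^\varepsilon+\theta\delta^\varepsilon)\le v_i\cdot y_i^\varepsilon\qquad\text{for all }i.
\]
Letting $\varepsilon\to0$ and then $\theta\to1$ gives $v_i\cdot(y_h+\delta)\le\rho_i$. For $i=h$ this says $v_h\cdot\delta\le0$. Every sufficiently short vector of $W_h$ is a valid choice of $\delta$, as is its negative, so $v_h$ is orthogonal to $W_h$. Writing $z=q_h(y_h+\delta)$ gives \eqref{eq:stable}.
\end{proof}

\section{\aefc{} with quotas}
We now round the allocation of Theorem~\ref{thm:frac}.

\begin{thm}\label{thm:upper}
Every admissible instance has an allocation that satisfies the quotas up to one item and is both \aefc{} and \wefc{}, where
\[
c\le4k-1\qquad\text{and}\qquad c=O\Bigl(\sqrt{k\ln(2n/k)}\Bigr).
\]
Moreover, there is a lottery over such allocations whose expectation is a fractional AEF allocation satisfying the quotas.
\end{thm}

The first lemma shows how to undo the effect of rounding on a linear function by a few changes.

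\begin{lem}\label{lem:test}
Let $z\in[0,1]^M$, $D=\{g:0<z_g<1\}$, $w\in\R^M$ and $\Gamma>0$. There are two \emph{test vectors} $a,a'\in[-1,1]^M$ such that the following holds for every bundle $Y$ with $\one_Y=z$ outside $D$.
\begin{enumerate}
\item The bundle $B^*=\{g:z_g=1\}\cup\{g\in D:w(g)\le0\}$ satisfies $|Y\triangle B^*|\le|D|$ and $w(B^*)\le w\cdot z$.
\item If $a\cdot(\one_Y-z)\le\Gamma$ and $a'\cdot(\one_Y-z)\le\Gamma$, then some bundle $B$ satisfies $|Y\triangle B|\le2\Gamma+1$ and $w(B)\le w\cdot z$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $b=\one_{B^*}$. For $g\in D$ we have $w(g)(z_g-b_g)=|w(g)|\,|z_g-b_g|\ge0$, and $b=z$ outside $D$. This proves the first part.

Order $D$ by nonincreasing $|w(g)|$. Let $T$ be the shortest prefix for which $\mu=\sum_{g\in T}|z_g-b_g|$ is at least $\Gamma$, or $T=D$ if there is none. Then $\mu\le\Gamma+1$. Put $a_g=1-2b_g$ on $T$ and $a_g=0$ elsewhere. Let $\theta=\max_{g\in D\setminus T}|w(g)|$, with $\theta=0$ if $T=D$. If $\theta>0$, put $a'_g=w(g)/\theta$ on $D\setminus T$ and $a'_g=0$ elsewhere. If $\theta=0$, put $a'=0$.

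Let $B$ agree with $B^*$ on $T$ and with $Y$ elsewhere. For $g\in T$ and $y\in[0,1]$ we have $|y-b_g|=a_g(y-b_g)$. Hence $|Y\triangle B|=\mu+a\cdot(\one_Y-z)\le2\Gamma+1$. Furthermore,
\[
w(B)-w\cdot z=-\sum_{g\in T}|w(g)|\,|z_g-b_g|+\theta\,a'\cdot(\one_Y-z)\le\theta(\Gamma-\mu).
\]
The right side is at most $0$, because $\theta>0$ implies $T\ne D$ and thus $\mu\ge\Gamma$.
\end{proof}

We apply the lemma with
\[
\Gamma=24+8\sum_{j\ge0}\sqrt{4k\,2^{-j}\ln(44\cdot2^jn/k)}.
\]
Since $k\le n$, we have $\ln(44\cdot2^jn/k)\le(j+6)\ln(2n/k)$. So $\Gamma=O(\sqrt{k\ln(2n/k)})$.

Algorithm~\ref{alg:round} maintains a fractional allocation $x$. Let $F_h=\{g:0<x_{hg}<1\}$. Before every step, each agent $h$ names a subspace $U_h\subseteq\R^{F_h}$ of permitted moves for the row $x_h$. Integral entries therefore never change. Each agent passes through the following stages at their own pace, and a stage may be empty.

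\paragraph{Stage 1: keeping envy at zero} While $|F_h|\ge4k$, let $U_h=W_h\cap\R^{F_h}$. At the first moment when $|F_h|<4k$, record the current row as $z_h$. Consider the $2n$ vectors
\begin{equation}\label{eq:list}
-v_h,\qquad \rho_hs-v_h,\qquad\text{and}\qquad v_i,\quad v_i-\rho_is\quad(i\ne h).
\end{equation}
Applying Lemma~\ref{lem:test} to $z_h$ and each of them gives a list $\mathcal T_h$ of $4n$ test vectors.

\paragraph{Stage 2: controlling the tests} This stage consists of phases. When Stage 1 or a phase ends, let $f=|F_h|$. If $f<24$, the agent moves to Stage 3. Otherwise a new phase begins, and it lasts until $|F_h|\le f/2$. Let $x_h^0$ be the row at its beginning, and put
\[
t=\lfloor f/16\rfloor,\qquad \Lambda=\ln(176n/f),\qquad\lambda=\sqrt{\Lambda/(16f)}.
\]
Each test $a\in\mathcal T_h$ has the current weight $\omega_a=\exp(\lambda\,a\cdot(x_h-x_h^0))$. Write $\bar a$ for the restriction of $a$ to $F_h$. The space $U_h$ consists of the vectors in $\R^{F_h}$ orthogonal to all of the following:
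\begin{itemize}
\item the vectors $s$, $x_h$ and $\sum_a\omega_aa$;
\item the $t$ tests of largest weight, with ties broken arbitrarily;
\item $t$ orthonormal eigenvectors for the $t$ largest eigenvalues of $H=\sum_a\omega_a\bar a\bar a^{\top}$.
\end{itemize}

\paragraph{Stage 3: keeping the quota} If $|F_h|\ge2$, then $U_h$ consists of the vectors in $\R^{F_h}$ orthogonal to $s$. Otherwise $U_h=\R^{F_h}$.

\begin{algorithm}[htbp]
\caption{Rounding}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE An admissible instance, with $x^*$, $(\rho_i)$ and $(W_h)$ from Theorem~\ref{thm:frac}.
\STATE $x\leftarrow x^*$ and $\eta\leftarrow1/\sqrt{\ln(176n)}$.
\WHILE{$x$ has a fractional entry}
\STATE Find $\delta$ with $\|\delta\|=\eta$, $\delta_h\in U_h$ for all $h$, and $\sum_h\delta_{hg}=0$ for all $g$.
\STATE Let $\alpha\in(0,1]$ be largest such that both $x\pm\alpha\delta$ lie in $[0,1]^{N\times M}$.
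\STATE Replace $x$ by $x+\alpha\delta$ or $x-\alpha\delta$, each with probability $1/2$.
\ENDWHILE
\RETURN the allocation $A$ with $\one_{A_h}=x_h$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:run}
The direction $\delta$ in Algorithm~\ref{alg:round} always exists. The algorithm stops with probability one, and its output has expectation $x^*$.
\end{lem}

\begin{proof}
In every stage $\dim U_h\ge|F_h|/2$. In Stage 1 we have $F_h\subseteq S_h$, so $U_h$ has codimension at most $2k\le|F_h|/2$ in $\R^{F_h}$. In Stage 2 the codimension is at most $2t+3\le f/4<|F_h|/2$. In Stage 3 the claim is immediate.

Let $\phi=\sum_h|F_h|>0$. Column sums are integers, so a column with a fractional entry has at least two. Thus at most $\phi/2$ columns have fractional entries. Consider the linear map that sends $\delta\in\prod_hU_h$ to its sums in these columns. Its domain has dimension at least $\phi/2$ and its rank is at most $\phi/2$. If some $|F_h|=1$, the first bound is strict. Otherwise every $U_h$ is orthogonal to $s$, so $\sum_gs(g)\sum_h\delta_{hg}=0$ and the second bound is strict. In both cases the kernel is nonzero.

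Consider $\|x\|^2/\eta^2$ plus twice the number of integral entries. In a step, the first term increases by $\alpha^2$ in expectation. If $\alpha<1$, a new entry becomes integral with probability at least $1/2$. So this bounded quantity increases by at least $1$ per step in expectation, and the expected number of steps is finite. Finally, $x$ is a bounded martingale, so its final expectation is $x^*$.
\end{proof}

\begin{lem}\label{lem:error}
Every output $A$ satisfies $a\cdot(\one_{A_h}-z_h)\le\Gamma$ for all $h\in N$ and $a\in\mathcal T_h$.
\end{lem}

\begin{proof}[Proof Sketch]
Within a phase, the total weight grows only at second order, and the squared lengths of the agent's own moves sum to at most $f$. It therefore does not matter how long the other agents make the phase last. The heaviest tests are frozen, so no single weight becomes large. This gives an error of at most $8\sqrt{f\Lambda}$ per phase, and $f$ at least halves between phases. The full proof is in Appendix~\ref{apx:error}.
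\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $A$ be any output of Algorithm~\ref{alg:round}, and let $c=\min\{4k-1,\lfloor2\Gamma+2\rfloor\}$. Column sums never change, so $A$ is an allocation. The equation $s\cdot x_h=q_h$ still holds at the first moment when $|F_h|\le1$. After that, at most one entry of $x_h$ changes, from a fractional value to $0$ or $1$. So $A$ satisfies the quotas up to one item.

Fix an agent $h$. All moves in Stage 1 lie in $W_h$, so $z_h$ satisfies \eqref{eq:stable}. It has at most $4k-1$ fractional entries and agrees with $\one_{A_h}$ elsewhere. By Lemmas~\ref{lem:test} and~\ref{lem:error}, for each $w$ in \eqref{eq:list} there is a bundle $B$ with
\[
|A_h\triangle B|\le c\qquad\text{and}\qquad w(B)\le w\cdot z_h.
\]
If $w\cdot z_h\le0$, there is also a \emph{nonempty} $B$ with $|A_h\triangle B|\le c$ and $w(B)\le0$. Indeed, $z_h\neq0$, so some item $g$ in its support has $w(g)\le0$. The bundle in the first part of Lemma~\ref{lem:test} contains $g$. If the bundle in the second part is empty, we replace it by $\{g\}$ at the cost of one more change.

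Now let $i\ne h$. Using $w=-v_i$ for agent $i$ and $w=v_i$ for agent $h$, we get bundles with
\[
\frac{v_i(B_i)}{q_i}\ge\frac{v_i\cdot z_i}{q_i}=\rho_i\ge\frac{v_i\cdot z_h}{q_h}\ge\frac{v_i(B_h)}{q_h}.
\]
So $A$ is \wefc{}. By \eqref{eq:stable} we also have $(\rho_is-v_i)\cdot z_i=0$ and $(v_i-\rho_is)\cdot z_h\le0$. These two vectors give nonempty bundles with $u_i(B_i)\ge\rho_i\ge u_i(B_h)$, so $A$ is \aefc{}. By Lemma~\ref{lem:run}, the output distribution is the required lottery.
\end{proof}

\section{Lower bounds}
All instances in this section have unit entitlements, integer quotas and binary valuations. We first show that additions cannot be left out of Definition~\ref{dfn:aef}.

\begin{prop}\label{prop:removal}
For every $c$ there is an admissible instance with two copies of each item and identical valuations in which every allocation satisfying the quotas has average envy that survives the removal of any $c$ or fewer items from each of the two bundles.
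\end{prop}

\begin{proof}
Let $m=(c+1)(c+2)$. Exactly $c+1$ items have value $0$. Agent $1$ has quota $m$, and $c+2$ other agents have quota $c+1$. Then $A_1=M$ and the other bundles partition $M$, so some $A_h$ has no item of value $0$. After the removals, $A_h$ still has average value $1$, and $A_1$ still contains an item of value $0$.
\end{proof}

The remaining bounds use the following consequence of our two fairness notions.

\begin{lem}\label{lem:numeric}
Suppose that entitlements are unit and values lie in $[0,1]$. If $A$ is \wefc{}, or if $A$ is \aefc{} and satisfies the quotas, then
\begin{equation}\label{eq:numeric}
\frac{v_i(A_h)}{q_h}\le\frac{v_i(A_i)}{q_i}+\frac c{q_i}+\frac c{q_h}\qquad\text{for all }i,h.
\end{equation}
\end{lem}

\begin{proof}
In the first case, each change alters the value of a bundle by at most $1$. In the second case, let $\rho=u_i(B_i)$ and $w(g)=v_i(g)-\rho\in[-1,1]$. Then $w(B_i)=0$ and $w(B_h)\le0$, so $w(A_i)\ge-c$ and $w(A_h)\le c$. Dividing by $|A_i|=q_i$ and $|A_h|=q_h$, respectively, gives the claim.
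\end{proof}

\begin{prop}\label{prop:admissible}
Consider an instance with $Q=\sum_gk_g$ and $q_i>Q/k$ for some $i$. Replace every item by $L$ items with the same number of copies, and multiply the quotas by $L$. For suitable identical binary valuations, \eqref{eq:numeric} requires $c=\Omega(L)$ as $L\to\infty$.
\end{prop}

\begin{proof}
Give value $1$ to the $L$ replacements of one item with $k$ copies, and value $0$ to the rest. Agent $i$ gets value at most $1/q_i$ per unit of quota. By averaging, some agent gets at least $k/Q>1/q_i$. The error terms in \eqref{eq:numeric} are $O(c/L)$.
\end{proof}

The next construction explains why the error can be linear in $k$. We divide the items into categories. Each category has a \emph{guard}, who values only that category but cannot hold more than one copy of it. To avoid the envy of the guards, large bundles must be spread over the categories. A small bundle cannot be spread in this way, and one of the \emph{testers} envies it.

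\begin{prop}\label{prop:light}
For all integers $k\ge3$ and $L\ge1$ there is an admissible instance with $k$ copies of each item and all quotas at most $m/L$ in which every \aefc{} allocation satisfying the quotas has $c\ge(k-2)/4$.
\end{prop}

\begin{proof}
Take $d=L(k-1)$ categories of $m/d$ items each. Every category has a guard with quota $m/L$ who values exactly its items. Agent $0$ has quota $q_0=\lfloor(k-1)/2\rfloor$ and any binary valuation. For every set of $q_0$ categories there is a tester who values exactly the items in them. The testers, of whom there are at least $L$, share the remaining quota $m-q_0$ as evenly as possible.

Fix an integer $c<q_0/2$ and let $m\to\infty$ through multiples of $d$. Suppose that an \aefc{} allocation satisfies the quotas. A guard's own average value is at most $1/(k-1)$. By \eqref{eq:numeric}, each category makes up at most a $1/(k-1)+o(1)$ fraction of any tester's bundle. So every tester's own average value is at most $1/2+o(1)$. But some tester values every item of $A_0$, and \eqref{eq:numeric} gives $1\le1/2+c/q_0+o(1)$. This fails for large $m$. Hence, for large $m$, we need $c\ge q_0/2\ge(k-2)/4$.
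\end{proof}

This construction uses exponentially many testers. With a limited number of them, the best choice gives a bound that matches Theorem~\ref{thm:upper}.

\begin{thm}\label{thm:lower}
For all $n>k\ge1$ there is an admissible instance with $n$ agents, $k$ copies of each item, unit entitlements, integer quotas and binary valuations in which the following holds. If an allocation is \aefc{} and satisfies the quotas, or is \wefc{} with any bundle sizes, then $c\ge\beta(n,k)/2400$.
\end{thm}

The testers come from a variant of the standard random construction of set systems with large discrepancy. Its proof is in Appendix~\ref{apx:sets}.

\begin{lem}\label{lem:sets}
Let $d,b,t$ be integers with $d$ even, $1\le b\le d$ and $t\ge2d\cdot11^b$. There are sets $T_1,\dots,T_t\subseteq[d]$ such that for every $a\in\mathbb Z_{\ge0}^d$ with $\sum_\ell a_\ell=d/2$, some $j$ satisfies
\[
\sum_{\ell\in T_j}a_\ell\ge\frac{|T_j|}2+\frac{\sqrt{bd}}{12}.
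\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:numeric}, it suffices to bound $c$ for allocations that satisfy \eqref{eq:numeric}. If $k<50$, take $m=n$ and $q_i=k$, and let all agents value the same single item. Some agent has that item and some agent does not, so $c\ge1\ge\beta(n,k)/50$.

Let $k\ge50$. Put $d=2\lfloor k/50\rfloor$ and $t=n-d-1$. Then $k/50\le d\le k/25$ and $t\ge\max\{24d,n/2\}$. Let
\[
b=\min\{d,\lfloor\log_{11}(t/(2d))\rfloor\}\ge1.
\]
Since $t/(2d)\ge2n/k$ and $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have $b\ge\min\{d,\ln(2n/k)/5\}$. Hence $\sqrt{bd}\ge\beta(n,k)/50$. Take the sets $T_j$ of Lemma~\ref{lem:sets}.

The items form categories $C_1,\dots,C_d$ of $m/d$ items each. The $n$ agents are as follows.
\begin{itemize}
\item Agent $0$ has quota $q_0=d/2$ and values every item.
\item For each $\ell\in[d]$, a guard has quota $m$ and values exactly the items of $C_\ell$.
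\item For each $j\in[t]$, tester $j$ values exactly the items of $\bigcup_{\ell\in T_j}C_\ell$. Of the testers, $k-1-d$ have quota $m$, and the other $n-k$ share the quota $m-q_0$ as evenly as possible.
\end{itemize}
Choose a multiple $m$ of $d$ so large that every quota other than $q_0$ is at least $L=(2d+1)q_0$. The quotas sum to $km$ and are at most $m$, so the instance is admissible.

Let $A$ satisfy \eqref{eq:numeric}. First, no tester values $A_0$ highly. Comparing guard $\ell$ with tester $j$ gives $|A_j\cap C_\ell|/q_j\le1/d+2c/L$. Summing over $\ell\in T_j$ gives $v_j(A_j)/q_j\le|T_j|/d+2cd/L$. Comparing tester $j$ with agent $0$ then gives
\[
v_j(A_0)\le q_0\Bigl(\frac{|T_j|}d+\frac{(2d+1)c}L\Bigr)+c=\frac{|T_j|}2+2c .
\]

Second, $|A_0|\ge q_0-2c$. Indeed, if $|A_0|<q_0$, then some other agent $h$ has $|A_h|>q_h$, because the bundle sizes and the quotas both sum to $km$. Comparing agent $0$ with $h$ gives $1\le(|A_0|+2c)/q_0$.

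So there is a set $Y$ of exactly $q_0$ items with $|Y\setminus A_0|\le2c$, and it satisfies $v_j(Y)\le|T_j|/2+4c$ for every tester $j$. Lemma~\ref{lem:sets} with $a_\ell=|Y\cap C_\ell|$ yields $4c\ge\sqrt{bd}/12$. Therefore $c\ge\beta(n,k)/2400$.
\end{proof}

\section{Conclusion and Future Work}
We studied average envy-freeness for items with copies and different entitlements. For additive valuations, admissible quotas and $n>k$, the worst-case number of changes is $\Theta(\min\{k,\sqrt{k\log(2n/k)}\})$, and the same is true for weighted envy-freeness. In particular, the error is bounded in terms of the number of copies alone.

The main remaining question is computational. Theorem~\ref{thm:frac} relies on a fixed point, and we do not know whether a bound independent of $n$ can be reached in polynomial time, even for $k=2$. The exact constants for small $k$ are also open, and they matter when bundles are small. Finally, our lower bound for large $n$ uses very unequal quotas. It would be useful to know how the answer depends on the ratio between the largest and the smallest quota.

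\begin{thebibliography}{99}
\bibitem[Arrow and Debreu(1954)]{AD54} K.~J. Arrow and G.~Debreu. Existence of an equilibrium for a competitive economy. \emph{Econometrica}, 22(3), 1954.
\bibitem[Barman et~al.(2024)]{BELS24} S.~Barman, S.~Ebadian, M.~Latifian, and N.~Shah. Fair division with market values. arXiv:2410.23137, 2024.
\bibitem[Barman and Krishnamurthy(2019)]{BK19} S.~Barman and S.~K. Krishnamurthy. On the proximity of markets with integral equilibria. In \emph{AAAI}, 2019.
\bibitem[Beck and Fiala(1981)]{BF81} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3(1), 1981.
\bibitem[Biswas and Barman(2018)]{BB18} A.~Biswas and S.~Barman. Fair division under cardinality constraints. In \emph{IJCAI}, 2018.
\bibitem[Cembrano et~al.(2025)]{CMV25} J.~Cembrano, A.~Moraga, and V.~Verdugo. Near-feasible fair allocations in two-sided markets. arXiv:2506.01178, 2025.
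\bibitem[Chakraborty et~al.(2021)]{CISZ21} M.~Chakraborty, A.~Igarashi, W.~Suksompong, and Y.~Zick. Weighted envy-freeness in indivisible item allocation. \emph{ACM Transactions on Economics and Computation}, 9(3), 2021.
\bibitem[Cookson and Shah(2026)]{CS26} B.~Cookson and N.~Shah. Constrained fair allocations via partition matroid reductions. arXiv:2608.31121, 2026.
\bibitem[Echenique et~al.(2021)]{EMZ21} F.~Echenique, A.~Miralles, and J.~Zhang. Constrained pseudo-market equilibrium. \emph{American Economic Review}, 111(11), 2021.
\bibitem[Gafni et~al.(2021)]{GHLT21} Y.~Gafni, X.~Huang, R.~Lavi, and I.~Talgam-Cohen. Unified fair allocation of goods and chores via copies. arXiv:2109.08671, 2021.
\bibitem[Han et~al.(2023)]{HTX23} Q.~Han, B.~Tao, and L.~Xia. Average envy-freeness for indivisible items. arXiv:2301.12653, 2023.
\bibitem[Hoefer et~al.(2022)]{HSV22} M.~Hoefer, M.~Schmalhofer, and G.~Varricchio. Best of both worlds: Agents with entitlements. arXiv:2209.03908, 2022.
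\bibitem[Hylland and Zeckhauser(1979)]{HZ79} A.~Hylland and R.~Zeckhauser. The efficient allocation of individuals to positions. \emph{Journal of Political Economy}, 87(2), 1979.
\bibitem[Lenstra et~al.(1990)]{LST90} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46, 1990.
\bibitem[Levy et~al.(2017)]{LRR17} A.~Levy, H.~Ramadas, and T.~Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. In \emph{IPCO}, 2017.
\bibitem[Lin et~al.(2026)]{LLTZ26} Z.~Lin, S.~Liu, B.~Tao, and S.~Zhou. Almost envy-freeness for additive mixed manna with entitlements: Deterministic and randomized guarantees. arXiv:2609.02724, 2026.
\bibitem[Manurangsi and Suksompong(2022)]{MS22} P.~Manurangsi and W.~Suksompong. Almost envy-freeness for groups: Improved bounds via discrepancy theory. \emph{Theoretical Computer Science}, 930, 2022.
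\bibitem[Payan and Zick(2022)]{PZ22} J.~Payan and Y.~Zick. I will have order! Optimizing orders for fair reviewer assignment. In \emph{IJCAI}, 2022.
\bibitem[Spencer(1985)]{Spe85} J.~Spencer. Six standard deviations suffice. \emph{Transactions of the American Mathematical Society}, 289(2), 1985.
\bibitem[Teh(2026)]{Teh26} N.~Teh. Weighted fair division of indivisible mixed manna. arXiv:2609.01580, 2026.
\end{thebibliography}

\appendix
\section{Full Proofs}
\subsection{Lemma~\ref{lem:error}}\label{apx:error}
\begin{proof}
Fix an agent $h$ and a phase with parameters $f,t,\Lambda,\lambda$. Let $\Phi=\sum_{a\in\mathcal T_h}\omega_a$, which equals $4n$ when the phase begins. Consider a step of the phase, and let $\xi=\pm\alpha\delta_h\in U_h$ be the move of $x_h$. Every test satisfies
\[
|\lambda\,a\cdot\xi|\le\lambda\sqrt f\,\eta=\eta\sqrt\Lambda/4\le1.
\]

First, we bound the total weight. The matrix $H$ is positive semidefinite with trace at most $f\Phi$. So its $(t+1)$-st largest eigenvalue is at most $f\Phi/(t+1)\le16\Phi$, and the definition of $U_h$ gives $\xi^\top H\xi\le16\Phi\|\xi\|^2$. We have $e^y\le1+y+y^2$ for $|y|\le1$, and $\xi$ is orthogonal to $\sum_a\omega_aa$. Hence the total weight after the step is at most
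\[
\Phi+\lambda\sum_a\omega_a\,a\cdot\xi+\lambda^2\xi^\top H\xi\le\Phi\exp(16\lambda^2\|\xi\|^2).
\]
Since $\xi$ is orthogonal to $x_h$, the step increases $\|x_h\|^2$ by exactly $\|\xi\|^2$. Only $f$ entries of $x_h$ can change during the phase, and they stay in $[0,1]$. So the values $\|\xi\|^2$ sum to at most $f$, and throughout the phase
\[
\Phi\le4n\exp(16\lambda^2f)=4n\,e^{\Lambda}.
\]

Second, we bound each weight. If a step changes $\omega_a$, then $a$ is not among the $t$ heaviest tests. Before that step, $\omega_a\le\Phi/(t+1)\le(64n/f)e^\Lambda$. The step multiplies $\omega_a$ by at most $e$, and $64e<176$, so afterwards $\omega_a\le e^{2\Lambda}$. Every weight starts at $1$, so this bound holds at all times in the phase, including its end. Taking logarithms,
\[
a\cdot(x_h-x_h^0)\le2\Lambda/\lambda=8\sqrt{f\ln(176n/f)}.
\]

Finally, we add up the phases. Phase $j=0,1,\dots$ begins with $f\le4k\,2^{-j}$. The function $f\ln(176n/f)$ is increasing on $(0,4n]$, and $k\le n$. So phase $j$ contributes at most $8\sqrt{4k\,2^{-j}\ln(44\cdot2^jn/k)}$ to $a\cdot(\one_{A_h}-z_h)$. In Stage 3, fewer than $24$ entries change, each by at most $1$. The total is at most $\Gamma$.
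\end{proof}

\subsection{Lemma~\ref{lem:sets}}\label{apx:sets}
\begin{proof}
Fix $a$, and let $y_\ell=a_\ell-1/2$. Then $|y_\ell|\ge1/2$ and $\sum_\ell y_\ell=0$. Choose independent uniform signs $\sigma_\ell\in\{-1,1\}$ and let $T=\{\ell:\sigma_\ell=1\}$. We have
\[
\sum_{\ell\in T}a_\ell-\frac{|T|}2=\sum_{\ell\in T}y_\ell=\frac12\sum_{\ell=1}^d\sigma_\ell y_\ell.
\]

Partition $[d]$ into $b$ blocks, each of size at least $\lfloor d/b\rfloor\ge d/(2b)$. For a block $J$, the sum $X=\sum_{\ell\in J}\sigma_\ell y_\ell$ satisfies $\mathbb E X^2\ge d/(8b)$ and $\mathbb E X^4\le3(\mathbb E X^2)^2$. The Paley--Zygmund inequality gives
\[
\Pr\bigl[X^2\ge\tfrac14\mathbb E X^2\bigr]\ge\Bigl(\frac34\Bigr)^2\frac{(\mathbb E X^2)^2}{\mathbb E X^4}\ge\frac3{16}.
\]
By symmetry, $X\ge\sqrt{d/(32b)}$ with probability at least $3/32>1/11$. The blocks are independent, so with probability at least $11^{-b}$,
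\[
\sum_{\ell\in T}y_\ell\ge\frac b2\sqrt{\frac d{32b}}\ge\frac{\sqrt{bd}}{12}.
\]

Draw $T_1,\dots,T_t$ independently in this way. The probability that all of them fail for $a$ is at most $\exp(-t\cdot11^{-b})\le e^{-2d}$. The number of possible vectors $a$ is $\binom{3d/2-1}{d/2}\le2^{3d/2}<e^{2d}$. By the union bound, some choice of the sets works for every $a$.
\end{proof}

\end{document}
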